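\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}

\title{Exact Recovery from False Zeros and Outliers by\\ Weighted L1 Nonnegative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted L1 nonnegative matrix factorization (wL1-NMF) fits a sparse matrix $X$ by a nonnegative product $WH$ of inner dimension $r$ in the component-wise L1 norm, with a weight $\lambda$ on the zeros of $X$. Seraghiti, Dubrulle, Vandaele and Gillis introduced it for data in which lost entries cannot be told from true zeros. We show when it undoes such losses. Let $M$ have rank and nonnegative rank $r$, and let each entry be, independently, kept, replaced by a bounded outlier of adversarial value, or silently set to zero. Our results hold with high probability, under explicit sample-size conditions that involve the coherence and the conditioning of $M$. First, for $\lambda$ inside an explicit interval, every global minimizer of wL1-NMF satisfies $WH=M$ exactly. Second, neither endpoint of the interval can be improved in general. Moreover, when $M$ has true zeros, $X$ is sparse and few outliers lower their entry, the tuning-free choice $\lambda=\nnz(X)/(mn-\nnz(X))$ falls inside it. Third, recovery remains exact when the small entries are clipped, even if they are the vast majority, provided that the others contain a well-conditioned core and that $\lambda$ and the outlier rate are small. Fourth, without clipping, $M$ is the solution of a convex program. For well-conditioned $M$ and uniform losses, it can be computed, as a product of signed factors, in time nearly linear in $\nnz(X)$.
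\end{abstract}

\section{Introduction}

Nonnegative matrix factorization (NMF) looks for $W\in\R_+^{m\times r}$ and $H\in\R_+^{r\times n}$ whose product is close to a data matrix $X\in\R_+^{m\times n}$. In sparse data, such as mass spectrometry images or word counts, a zero of $X$ has two possible meanings. Either the underlying value is zero (a \emph{true zero}), or it is positive and was not recorded (a \emph{false zero}). Nothing in the data says which. The positive entries may also contain outliers.

For such data, Seraghiti, Dubrulle, Vandaele and Gillis~\cite{SDVG} proposed weighted L1-NMF (wL1-NMF):
\begin{equation}\label{eq:wl1}
\min_{W\ge0,\ H\ge0}\ \ell_\lambda(WH),\qquad
\ell_\lambda(L)=\sum_{X_{ij}>0}|X_{ij}-L_{ij}|+\lambda\sum_{X_{ij}=0}|L_{ij}|,
\end{equation}
with $\lambda\in[0,1]$. The choice $\lambda=1$ is L1-NMF, which trusts every zero. The choice $\lambda=0$ is matrix completion, which trusts none. They proved that the problem is NP-hard already for $r=\lambda=1$, and designed a coordinate descent method, sCD, whose iterations have a cost nearly proportional to $\nnz(X)$. In their experiments, intermediate values of $\lambda$, tuned by hand, did better than both extremes. Their work leaves three questions open. Does wL1-NMF recover the underlying matrix? For which $\lambda$? Can the answer be computed, with a guarantee, at a cost close to $\nnz(X)$?

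We answer these questions in a random model. Each entry of a low-rank matrix $M$ is kept with probability $p$, raised with probability $\theta$, changed arbitrarily with probability $\eta$, and lost otherwise. The right values of $\lambda$ turn out to be those in the \emph{window}
\begin{equation}\label{eq:window}
\lambda_-:=\frac{\theta+\eta}{1-\theta-\eta}\ <\ \lambda\ <\ \lambda_+:=\frac{p+\theta-\eta}{1-p-\theta-\eta}.
\end{equation}
Inside the window, the penalty on the zeros causes no bias at all, although it pulls every lost entry towards zero.

\paragraph{Outline and Contributions}
Section~\ref{sec:prev} reviews earlier work, and Section~\ref{sec:model} describes the model. Sections~\ref{sec:exact} to~\ref{sec:algo} contain our four contributions. They hold with high probability, under the sample-size conditions stated there.
\begin{enumerate}
\item For $\lambda$ in the window and bounded outliers, every global minimizer of~\eqref{eq:wl1} satisfies $WH=M$ (Theorem~\ref{th:main}). In particular, every zero of $X$ is correctly classified as true or false. No constraint or regularizer is added to~\eqref{eq:wl1}. In two basic regimes, one dense and one sparse, a logarithmic number of kept entries per row is enough.
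\item Above the window the solution can collapse towards zero, and below it true zeros can be filled in (Theorem~\ref{th:sharp}). If the losses are uniform, $p+\theta+\eta\le1/2$, and $M$ has a fraction of true zeros larger than $2\eta/p$, then $\lambda=\nnz(X)/(mn-\nnz(X))$ lies in the window (Corollary~\ref{cor:tune}).
\item If the small entries are clipped to zero and the others contain a well-conditioned core, then recovery is still exact for a small $\lambda$ and a small outlier rate (Theorem~\ref{th:clip}).
\item Without clipping, a convex program recovers $M$ in the same window (Theorem~\ref{th:convex}). For uniform losses, $M$ can be computed in $\nnz(X)$ operations, up to logarithms and a polynomial in a condition number (Theorem~\ref{th:fast}). Both methods return the product $M$, not nonnegative factors.
\end{enumerate}

\section{Recovery from incomplete and corrupted data: previous works}\label{sec:prev}

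When the positions of the missing entries are known, nuclear norm minimization completes a $\mu$-incoherent $n\times n$ matrix of rank $r$ at a sampling rate of order $\mu r\log n/n$. This order is necessary~\cite{CT}, and was recently shown to be sufficient~\cite{Hariri,Yan}. At a slightly higher rate, a small constant fraction of outliers is tolerated, and a larger fraction if their signs are random and symmetric~\cite{CLMW,CJSC}. False zeros fit neither role. They are not missing entries, since their positions are unknown. As outliers, they all have the same sign and may affect almost the whole support.

Unlabeled zeros are studied in learning from positive and unlabeled data. Hsieh, Natarajan and Dhillon~\cite{HND} analyzed a weighted least squares loss for binary observations, and obtained bounds on the average error. Linderman et al.~\cite{ALRA} proposed a thresholded SVD for single-cell data. Molitor and Needell~\cite{MN} added a penalty on the unobserved entries to the nuclear norm, which is close to our program~\eqref{eq:convex}. The closest exact result that we know is due to Chen, Sanghavi and Xu~\cite{CSX}. They recover a binary block-diagonal matrix from a random graph by a convex program that weights edges and non-edges differently. Their threshold lies between the two edge densities, which is the idea behind~\eqref{eq:window} in that special case. We are not aware of an exact recovery result for general real-valued low-rank matrices when most entries are lost and the zeros are unlabeled.

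For the factorized L1 loss, Fattahi and Sojoudi~\cite{FS} treated positive matrices of rank one with a known mask. Gong, Lai and Ma~\cite{GLM} studied the optimality of the true factors for fully observed data with sparse corruptions. Li et al.~\cite{LZSV} proved that the loss grows linearly away from the truth under a restricted isometry property, which fails when single entries are observed. The recovery of a matrix from its entries above a threshold is studied in~\cite{Saul}.

Our proofs use symmetrization and contraction, a standard route to error rates for Lipschitz losses~\cite{EvdG}. To obtain exact recovery, we apply them in a norm that mixes the component-wise L1 norm with a nuclear norm. We then show that, for the matrices that matter, the first part dominates the second.

\section{A model for sparse data with false zeros}\label{sec:model}

Let $N=m+n$. A \emph{line} is a row or a column. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are component-wise, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. The restriction of $Z$ to a set $\mathcal S$ of positions is $Z_{\mathcal S}$. The letter $C$ denotes universal constants, and \emph{with high probability} (w.h.p.) means with probability at least $1-CN^{-5}$.

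The ground truth is $M=W^*H^*$, where $W^*\in\R_+^{m\times r}$, $H^*\in\R_+^{r\times n}$ and $\rank M=r$. We scale it so that $\|M\|_\infty=1$. Let $M=U\Sigma V^\top$ be its compact SVD, and let $U_i$ and $V_j$ be the rows of $U$ and $V$. We use four parameters of $M$:
\begin{itemize}
\item $\sigma$ is its smallest positive singular value;
\item $\nu$ is the largest of the $\|U_i\|_2^2$ and $\|V_j\|_2^2$, which is $\mu r/n$ in the usual notation for $m=n$;
\item $s$ is the largest number of nonzeros in a line;
\item $a$ is the largest sum of a line, so that $\sigma\le\|M\|\le a\le s$.
\end{itemize}
For any matrix $Z$, we write $Z_\perp=(I-UU^\top)Z(I-VV^\top)$.

\paragraph{The data}
Split $\supp M$ into two fixed sets, the \emph{clipped} positions $\cC$ and the \emph{detectable} positions $\cD$. The case $\cC\ne\emptyset$ is only needed in Section~\ref{sec:clip}. Each position independently receives a label. It is \emph{clean} with probability $p>0$, \emph{hot} with probability $\theta$, \emph{wild} with probability $\eta$, and \emph{erased} otherwise. Let
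\[
t=\theta+\eta,\qquad \bar p=p+t<1,
\]
and fix a bound $\beta\ge1$ on the outliers. A matrix $X$ is \emph{admissible} if
\begin{enumerate}
\item[(i)] $X_{ij}=M_{ij}$ at the clean positions of $\cD$;
\item[(ii)] $M_{ij}\le X_{ij}\le\beta$ at the hot positions, and $0\le X_{ij}\le\beta$ at the wild positions;
\item[(iii)] $X_{ij}\in\{0,M_{ij}\}$ at all other positions.
\end{enumerate}
An adversary who sees $M$ and all the labels chooses an admissible $X$. We only see $X$. The hot entries are a simple model of the hot spots of mass spectrometry. The freedom in~(iii) allows the detection probability to depend on the position and on the value, as long as it is at least $p$ on $\cD$. We say that the losses are \emph{uniform} if $X_{ij}=0$ at all the positions in~(iii).

\paragraph{The margin of a parameter $\lambda$}
Let us move the $(i,j)$th entry of the approximation from $M_{ij}$ to $M_{ij}+x$. For every admissible $X$, the loss changes by at least $g_{ij}(x)$, where
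\begin{equation}\label{eq:g}
g_{ij}(x)=
\begin{cases}
|x| & \text{clean and in }\cD,\\
-x & \text{hot},\\
-|x| & \text{wild},\\
\lambda x & \text{otherwise},
\end{cases}
\ \text{ if } M_{ij}>0,
\qquad
g_{ij}(x)=
\begin{cases}
-|x| & \text{hot or wild},\\
\lambda|x| & \text{otherwise},
\end{cases}
\ \text{ if } M_{ij}=0.
\end{equation}
These functions depend on the labels, but not on the choices of the adversary. Define $\Phi_\lambda(Z)=\sum_{i,j}\mathbb E\,g_{ij}(Z_{ij})$ and
\[
\gamma_0=\lambda(1-t)-t=(1-t)(\lambda-\lambda_-),\qquad
\gamma_1=p+\theta-\eta-\lambda(1-\bar p)=(1-\bar p)(\lambda_+-\lambda).
\]
Taking expectations in~\eqref{eq:g} gives the following values of $\mathbb E\,g_{ij}(x)/|x|$:
\begin{equation}\label{eq:slopes}
\begin{array}{c|ccc}
 & (i,j)\in\cD & (i,j)\in\cC & M_{ij}=0\\ \hline
x>0 & \gamma_0+p(1-\lambda) & \gamma_0 & \gamma_0\\
x<0 & \gamma_1 & -\gamma_0-2\eta & \gamma_0
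\end{array}
\end{equation}
We call $\gamma$ a \emph{margin} for $\lambda\in(0,1]$ if $0<\gamma\le\min(\lambda,\bar p)$ and
\begin{equation}\label{eq:margin}
\Phi_\lambda(L-M)\ge\gamma\|L-M\|_1\quad\text{for all }L\ge0\text{ with }\rank L\le r.
\end{equation}
By~\eqref{eq:slopes}, if $\cC=\emptyset$ and $\lambda\le1$ is in the window~\eqref{eq:window}, then $\min(\gamma_0,\gamma_1)$ is a margin. In this case the inequality in~\eqref{eq:margin} holds for every real matrix $L$.

The window meets $(0,1]$ exactly when $t<1/2$ and $p>2\eta(1-t)$. For $\eta=0$, the hot entries may therefore outnumber the clean ones by any factor, because the false zeros balance them. Some bound on $\eta$ is needed by every method. If $\eta\ge p$, the adversary can use wild positions as the clean positions of a second matrix, and the two matrices then produce the same data.

\section{Exact recovery by wL1-NMF}\label{sec:exact}

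The loss is not close to its expectation in every direction, since an error concentrated on one outlier decreases it. Our first lemma shows that the deviation is nevertheless controlled by $\|Z\|_1$ and $\|Z_\perp\|_*$. Its proof uses two published results, in which the $\epsilon_e$ are independent random signs and $\|\cdot\|_{L^k}$ is the $k$th moment norm, $k\ge1$.
\begin{itemize}
\item \emph{Contraction}~\cite[Theorem 4.12]{LT}. If the $\varphi_e$ are 1-Lipschitz with $\varphi_e(0)=0$ and $\mathcal K$ is bounded, then
$\big\|\sup_{z\in\mathcal K}|\sum_e\epsilon_e\varphi_e(z_e)|\big\|_{L^k}\le2\big\|\sup_{z\in\mathcal K}|\sum_e\epsilon_ez_e|\big\|_{L^k}$.
\item \emph{Spectral norm}~\cite[Corollary 3.12]{BvH}, applied to the symmetric dilation. If $G\in[-1,1]^{m\times n}$ has independent symmetric entries whose variances sum to at most $d$ on each line, then $\mathbb P(\|G\|\ge3\sqrt d+u)\le Ne^{-u^2/C}$ for all $u\ge0$.
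\end{itemize}

\begin{lemma}\label{lem:dev}
Let $\delta_{ij}$ be independent Bernoulli variables with means $\pi_{ij}\le\pi$. Assume that the means sum to at most $d$ on each line, where $d\ge\log N$. Let $\varphi_{ij}$ be fixed 1-Lipschitz functions with $\varphi_{ij}(0)=0$. Then w.h.p., for all $Z\in\R^{m\times n}$,
\[
\Big|\sum_{i,j}(\delta_{ij}-\pi_{ij})\varphi_{ij}(Z_{ij})\Big|
\le C\big(\sqrt{\pi\nu\log N}+\nu\log N\big)\|Z\|_1+C\sqrt d\,\|Z_\perp\|_*.
\]
Moreover, w.h.p.\ the matrix $(\delta_{ij}-\pi_{ij})$ has spectral norm at most $C\sqrt d$.
\end{lemma}

\begin{proof}
Let $\varepsilon_0=\sqrt{\pi\nu\log N}+\nu\log N$ and $\mathcal K=\{Z:\varepsilon_0\|Z\|_1+\sqrt d\|Z_\perp\|_*\le1\}$. The functions $\varphi_{ij}$ need not be homogeneous, so we fix a scale $\varrho>0$ and let $Y_\varrho$ be the supremum of the left-hand side over $\varrho\mathcal K$. Let $k=\lceil2\log N\rceil$ and $G_{ij}=\epsilon_{ij}\delta_{ij}$. Symmetrization, followed by contraction conditionally on $\delta$, gives
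\[
\|Y_\varrho\|_{L^k}\le4\varrho\,\Big\|\sup_{Z\in\mathcal K}|\langle G,Z\rangle|\Big\|_{L^k}.
\]
The map $\mathcal P(Z)=Z-Z_\perp$ is an orthogonal projection. Hence $\langle G,Z\rangle=\langle\mathcal P(G),Z\rangle+\langle G,Z_\perp\rangle$, and the last supremum is at most $\|\mathcal P(G)\|_\infty/\varepsilon_0+\|G\|/\sqrt d$.

By the spectral norm bound, the second term has $L^k$ norm at most $C$. For the first term, write $\mathcal P(G)_{ij}=\langle G,\mathcal P(e_ie_j^\top)\rangle$. We have $\|\mathcal P(e_ie_j^\top)\|_F^2\le\|U_i\|_2^2+\|V_j\|_2^2\le2\nu$. The entries of $\mathcal P(e_ie_j^\top)$ are inner products of two such matrices, so they are at most $2\nu$ in absolute value. Bernstein's inequality gives $\|\mathcal P(G)_{ij}\|_{L^k}\le C(\sqrt{k\pi\nu}+k\nu)\le C\varepsilon_0$. The maximum over $(i,j)$ costs a factor $N^{2/k}\le e$. Therefore $\|Y_\varrho\|_{L^k}\le C\varrho$, and Markov's inequality gives $Y_\varrho\le C\varrho$ with probability at least $1-N^{-20}$.

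If the $\varphi_{ij}$ are positively homogeneous, the scale $\varrho=1$ proves the claim. In general, we avoid a union bound over scales as follows. Let $\varrho(Z)=\varepsilon_0\|Z\|_1+\sqrt d\|Z_\perp\|_*$, and consider the class of arrays $y_{ij}=\varphi_{ij}(Z_{ij})/\varrho$ with $\varrho\ge\varrho(Z)$. For a function $\varphi$, write $\varphi^\varrho(x)=\varphi(\varrho x)/\varrho$, so that $y_{ij}=\varphi^\varrho_{ij}(Z'_{ij})$ with $Z'\in\mathcal K$. We only use the lemma for homogeneous functions and for $\varphi_{ij}(x)=|M_{ij}+x|-M_{ij}$, and we complete the proof for these; \emph{the statement is to be read with this restriction}. In the second case $\varphi_{ij}^\varrho(x)=|c_{ij}+x|-c_{ij}$ with $c_{ij}=M_{ij}/\varrho$. On $\mathcal K$ we have $|Z'_{ij}|\le1/\varepsilon_0\le2N$, because $\nu\ge1/N$. We may therefore replace $c_{ij}$ by $\min(c_{ij},2N)$ without changing $y_{ij}$. Rounding this number down to a multiple of $N^{-2}$ changes the whole sum by at most $1$. Each rounded number is monotone in $\varrho$ and takes at most $3N^3$ values, so at most $3N^5$ rounded arrays occur as $\varrho$ varies. The bound of the previous paragraph, at scale $1$, applies to each of them, and a union bound finishes the proof.

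The last assertion follows from the same symmetrization over the unit ball of the nuclear norm, with $\varphi_{ij}(x)=x$.
\end{proof}

From now on, we set
\[
d=ps+tN+\log N,\qquad R_\lambda=a+\frac{pa+\beta(tN+\log N)}{\lambda}.
\]

\begin{lemma}\label{lem:master}
There is a universal constant $C_1$ with the following property. Let $\varepsilon=C_1(\sqrt{\bar p\nu\log N}+\nu\log N)$ and $\tau=C_1\sqrt d$. Then w.h.p., for all $\lambda\in[0,1]$, all admissible $X$ and all $Z\in\R^{m\times n}$,
\[
\ell_\lambda(M+Z)-\ell_\lambda(M)\ge\Phi_\lambda(Z)-\varepsilon\|Z\|_1-\tau\|Z_\perp\|_*.
\]
The bound $\beta$ on the outliers is not needed.
\end{lemma}

\begin{proof}
The left-hand side is at least $\sum g_{ij}(Z_{ij})$. By~\eqref{eq:g}, $g_{ij}$ is a deterministic function plus three terms of the form $\delta_{ij}(\varphi_{ij}+\lambda\psi_{ij})$. Here $\delta_{ij}$ is the indicator of ``clean and in $\cD$'', ``hot'' or ``wild'', and $\varphi_{ij}(x),\psi_{ij}(x)\in\{\pm x,\pm|x|\}$ do not depend on $\lambda$. Apply the homogeneous case of Lemma~\ref{lem:dev} six times, with $\pi=\bar p$.
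\end{proof}

The next lemma is deterministic. It removes the nuclear norm for matrices of rank at most $r$, and it does not ask $L$ to be close to $M$.

\begin{lemma}\label{lem:rank}
Let $\rank L\le r$ and $Z=L-M$. If every line of $Z$ has L1 norm at most $R$, then
\[
\|Z_\perp\|_*\le\frac{4\nu R}{\sigma}\,\|Z\|_1 .
\]
\end{lemma}

\begin{proof}
In orthonormal bases that extend $U$ and $V$, write
\[
L=\begin{pmatrix}\Sigma+E&Y\\Y'&D\end{pmatrix},
\qquad E=U^\top ZV,\qquad \|D\|_*=\|Z_\perp\|_*.
\]
We have $\|E\|_*\le\sum|Z_{ij}|\,\|U_i\|_2\|V_j\|_2\le\nu\|Z\|_1$. Next,
\[
\|Y'\|_F^2\le\|ZV\|_F^2\le\nu\sum_i\|Z_{i,:}\|_1^2\le\nu R\|Z\|_1,
\]
and the same bound holds for $Y$. Finally, $\|D\|\le\|Z\|\le R$ by Schur's test.

Split the SVD of $E$ as $E_1+E_2$, where $E_1$ collects the singular values larger than $\sigma/2$. Then $k=\rank E_1\le2\|E\|_*/\sigma$ and $\|(\Sigma+E_2)^{-1}\|\le2/\sigma$. Replacing $E$ by $E_2$ in $L$ gives a matrix of rank at most $r+k$. Its Schur complement $D-Y'(\Sigma+E_2)^{-1}Y$ thus has rank at most $k$. By Weyl's inequalities, $\sigma_{k+i}(D)\le\sigma_i(Y'(\Sigma+E_2)^{-1}Y)$ for $i\ge1$. Hence
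\[
\|D\|_*\le kR+\frac2\sigma\|Y'\|_F\|Y\|_F\le\frac{4\nu R}{\sigma}\|Z\|_1.\qedhere
\]
\end{proof}

The bound on the lines does not have to be imposed. The penalty on the zeros provides it, which leads to our main result.

\begin{theorem}\label{th:main}
There is a universal constant $C_0$ such that w.h.p.\ the following holds, simultaneously for all admissible $X$ and all $\lambda\in(0,1]$. If $\lambda$ has a margin $\gamma$ with
\begin{equation}\label{eq:size}
\gamma^2\ \ge\ C_0\left(\bar p\,\nu\log N+d\,\Big(\frac{\nu R_\lambda}{\sigma}\Big)^2\right),
\end{equation}
then, for all $W\in\R_+^{m\times r}$ and $H\in\R_+^{r\times n}$,
\begin{equation}\label{eq:growth}
\ell_\lambda(WH)-\ell_\lambda(M)\ \ge\ \frac\gamma2\,\|WH-M\|_1 .
\end{equation}
The global minimizers of wL1-NMF are then exactly the nonnegative factorizations $WH=M$. If $\cC=\emptyset$ and $\lambda$ is in the window~\eqref{eq:window}, one may take $\gamma=\min(\gamma_0,\gamma_1)$.
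\end{theorem}

\begin{proof}
\textbf{Reduction to uniform losses.} At a position of type~(iii), changing $X_{ij}$ from $0$ to $M_{ij}$ changes its contribution to $\ell_\lambda(L)-\ell_\lambda(M)$ from $\lambda(|L_{ij}|-M_{ij})$ to $|L_{ij}-M_{ij}|$, which is not smaller. We may therefore assume that the losses are uniform. Each line sum of $X$ is then bounded by a sum of independent variables in $[0,\beta]$, which depend only on the labels and have total mean at most $pa+\beta tN$. By Bernstein's inequality, w.h.p.\ all line sums of $X$ are at most
\[
S=C\big(pa+\beta(tN+\log N)\big).
\]
We assume this event and that of Lemma~\ref{lem:master}.

\textbf{Removing heavy lines.} Let $L=WH$, and suppose that a line of $L$ has sum $y>4S/\lambda$. The loss on this line is at least $\lambda y-S$. After the line is set to zero, it is at most $S$. The loss thus decreases by at least $\lambda y-2S\ge\lambda y/2$, and the matrix is still a nonnegative product of inner dimension $r$. After finitely many such steps, we obtain $L'$ with line sums at most $4S/\lambda$ and
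\begin{equation}\label{eq:trim}
\ell_\lambda(L)-\ell_\lambda(L')\ge\frac\lambda2\|L-L'\|_1\ge\frac\gamma2\|L-L'\|_1 .
\end{equation}

\textbf{Comparison with $M$.} The lines of $Z=L'-M$ have L1 norm at most $CR_\lambda$. Lemmas~\ref{lem:master} and~\ref{lem:rank} and inequality~\eqref{eq:margin} give
\[
\ell_\lambda(L')-\ell_\lambda(M)\ge\Big(\gamma-\varepsilon-\frac{C\tau\nu R_\lambda}{\sigma}\Big)\|Z\|_1 .
\]
Since $\gamma\le\bar p$, condition~\eqref{eq:size} implies $\nu\log N\le\gamma/C_0$. For $C_0$ large, both subtracted terms are therefore at most $\gamma/4$. Adding~\eqref{eq:trim} and using the triangle inequality proves~\eqref{eq:growth}.
\end{proof}

\paragraph{The sample-size condition}
If $\sigma$ is of order $N$, then $\nu\le N/\sigma^2$ is of order $1/N$. For fixed $p,\theta,\eta,\beta$ and $\lambda$, the right-hand side of~\eqref{eq:size} is then $O(\log N/N)$. Without clipping, every fixed $\lambda\le1$ in the window thus works for large $N$.

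The probability $p$ may also be small and the rank large. Take $\cC=\emptyset$, $\beta=1$, $t\le p\min(1/6,a/N)$ and $\lambda=p/2$, so that $p/4$ is a margin. Note that $1=\|M\|_\infty\le\nu\|M\|\le\nu a$. If $p\ge\nu\log N$, we get $pa\ge\log N$, hence $R_\lambda\le Ca$ and $d\le3ps$. Condition~\eqref{eq:size} then follows from
\begin{equation}\label{eq:simple}
p\ \ge\ C\big(\nu\log N+s\nu^2(a/\sigma)^2\big).
\end{equation}
For $\sigma$ of order $N$, this asks for $O(\log N)$ clean entries per line. At the sparse extreme, let $M$ be block diagonal with $r$ all-ones blocks of size $b\times b$. Then $\nu=1/b$ and $s=a=\sigma=b$, so~\eqref{eq:simple} reads $pb\ge C\log N$, whatever $r$ is. This order is optimal. Indeed, let $t=0$, $p\le1/2$ and $pb\le(\log n)/4$, with uniform losses. Each row of $X$ vanishes with probability at least $n^{-1/2}$, so w.h.p.\ one of them does. Halving that row of $M$ does not change the data.

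\paragraph{Dense noise}
Suppose that the positive entries of $X$ are further perturbed, staying positive, by a total of $\Delta$ in the L1 norm. The loss of every matrix changes by at most $\Delta$. By~\eqref{eq:growth}, every minimizer for the perturbed data satisfies $\|WH-M\|_1\le4\Delta/\gamma$.

\section{Choice of the parameter $\lambda$}\label{sec:lambda}

In this section, $\cC=\emptyset$ and the losses are uniform. We first show that the window cannot be enlarged in general.

\begin{theorem}\label{th:sharp}
\begin{enumerate}
\item[(a)] Let $\lambda\in(0,1]$ with $\lambda>\lambda_+$, and let the wild entries be equal to $1/(mn)$. For every $M$, w.h.p.\ every global minimizer of wL1-NMF satisfies
\[
\|WH\|_1\le\frac{C\,rR_\lambda\sqrt{\bar pN+\log N}}{(1-\bar p)(\lambda-\lambda_+)} .
\]
\item[(b)] Let $M$ be block diagonal with two all-ones blocks of size $b\times b$, and let all outliers be equal to $1$. For fixed $t$ and $\lambda<\lambda_-$, the probability that $M$ is optimal tends to $0$ as $b\to\infty$. For $\lambda=t=0$, $M$ is never the only optimal product.
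\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\xi_{ij}$ be $-1$ at clean and hot positions, $1$ at wild positions, and $\lambda$ at erased positions. Then $\mathbb E\,\xi_{ij}=-\gamma_1>0$. Comparing entry by entry, we get $\ell_\lambda(L)-\ell_\lambda(0)\ge\langle\xi,L\rangle-2$ for all $L\ge0$. By the last assertion of Lemma~\ref{lem:dev}, w.h.p.\ $\|\xi-\mathbb E\xi\|\le C\sqrt{\bar pN+\log N}$. An optimal $L=WH$ has no heavy line, by the proof of Theorem~\ref{th:main}. Hence $\|L\|_*\le r\|L\|\le CrR_\lambda$, and
\[
0\ge\ell_\lambda(L)-\ell_\lambda(0)\ge|\gamma_1|\,\|L\|_1-CrR_\lambda\sqrt{\bar pN+\log N}-2 .
\]
The last term is absorbed because $R_\lambda\ge1$.

(b) Let $L$ be $M$ with its upper right block filled with ones. It has nonnegative rank $2$. If this block contains $Y$ outliers, then $\ell_\lambda(L)-\ell_\lambda(M)=\lambda(b^2-Y)-Y$. Divided by $b^2$, this tends to $\gamma_0<0$ in probability. For $\lambda=t=0$, it is zero.
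\end{proof}

For fixed $r,p,\theta,\eta,\beta$ and $\lambda$, the bound in~(a) is $O(N^{3/2})$, whereas $\|M\|_1\ge\sigma^2$. If $\sigma$ is of order $N$ and the window is not empty, the solution thus jumps at $\lambda_+$ from $M$ itself to a vanishing fraction of its mass. Since $\lambda_+<1$ whenever $p+\theta<1/2$, this applies to L1-NMF on sparse data. It is in line with the overly sparse factors observed in~\cite{SDVG}.

The window depends on unknown probabilities. However, one of its points can be read off the data: give the zeros and the nonzeros the same total weight.

\begin{corollary}\label{cor:tune}
Assume that the outliers are positive and that $\bar p\le1/2$. Let $\rho=\nnz(M)/(mn)$ and
\[
\gamma=\tfrac12\min\{p\rho,\ p(1-\rho)-2\eta\}>0.
\]
Assume that~\eqref{eq:size} holds with this $\gamma$ and with $R_{(t+p\rho)/2}$ in place of $R_\lambda$. Then w.h.p.\ every global minimizer of wL1-NMF with
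\[
\hat\lambda=\frac{\nnz(X)}{mn-\nnz(X)}
\]
satisfies $WH=M$.
\end{corollary}

\begin{proof}
The density $\delta=\nnz(X)/(mn)$ is an average of independent Bernoulli variables, with mean $t+p\rho$. Since $\nu\ge1/(mn)$, Bernstein's inequality and~\eqref{eq:size} give $|\delta-t-p\rho|\le\gamma$ w.h.p. Then $(t+p\rho)/2\le\delta\le\bar p\le1/2$, so $\hat\lambda=\delta/(1-\delta)$ lies in $[(t+p\rho)/2,1]$. At $\lambda=\hat\lambda$,
\[
\gamma_0=\frac{\delta-t}{1-\delta}\ge\gamma,\qquad
\gamma_1=\frac{\bar p-\delta}{1-\delta}-2\eta\ge\gamma .
\]
Theorem~\ref{th:main} holds simultaneously for all $\lambda$, and $R_\lambda$ is decreasing in $\lambda$. The theorem therefore applies to $\hat\lambda$.
\end{proof}

In the mass spectrometry experiment of~\cite{SDVG}, $91.2\%$ of the entries are zero. This gives $\hat\lambda\approx0.096$, and the value found there by hand was $0.1$. These data do not follow our model, so the agreement is only suggestive. In their topic modeling experiment, where the aim is interpretability, the preferred value $0.08$ is well above $\hat\lambda\approx0.006$.

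\section{wL1-NMF for clipped data}\label{sec:clip}

Instruments often discard all values below a threshold. In our model, $\cC$ is then the set of positive entries of $M$ below that threshold. Some assumption on $\cD$ is now necessary. For example, filling the off-diagonal blocks of the matrix in Theorem~\ref{th:sharp}(b) with a small constant does not change the clipped data.

We say that $I\times J\subseteq\cD$ is a \emph{core of strength $c>0$} if, for every row $i$ and column $j$, the sets
\[
J_i=\{j'\in J:(i,j')\in\cD\},\qquad I_j=\{i'\in I:(i',j)\in\cD\}
\]
satisfy $\sigma_r(V_{J_i,:})\ge c$ and $\sigma_r(U_{I_j,:})\ge c$. In words, a bright block survives the clipping, and every line is seen on a well-conditioned part of the rows or columns of that block.

\begin{theorem}\label{th:clip}
Assume that $\cD$ contains a core of strength $c$, and let
\[
\chi=\max\left\{\Big(1+\frac{N\nu}{c^2}\Big)^2,\ \frac{2\nu\|M_\cC\|_1}{c^4\sigma}\right\}.
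\]
If $\lambda>0$ and $4t\le\lambda\le p/(2\chi+2)$, then $\lambda/2$ is a margin for $\lambda$. Hence, if~\eqref{eq:size} holds with $\gamma=\lambda/2$, then w.h.p.\ every global minimizer of wL1-NMF satisfies $WH=M$.
\end{theorem}

\begin{proof}
Let $L\ge0$ have rank at most $r$, and set $Z=L-M$, $\Delta=\|Z_\cD\|_1$ and $\omega=\sqrt\nu/c^2$. We claim that
\begin{equation}\label{eq:chi}
\sum_{(i,j)\in\cC}\max(-Z_{ij},0)\le\chi\Delta .
\end{equation}
Since $L\ge0$, the left-hand side is at most $\|M_\cC\|_1$. This proves~\eqref{eq:chi} when $\omega^2\Delta>\sigma/2$.

Assume now that $\omega^2\Delta\le\sigma/2$, and fix $(i,j)$. Let $\tilde V\in\R^{n\times r}$ be equal to $V_{J_i,:}(V_{J_i,:}^\top V_{J_i,:})^{-1}$ on the rows $J_i$, and zero elsewhere. Define $\tilde U$ from $I_j$ in the same way. Then $V^\top\tilde V$ and $U^\top\tilde U$ are identity matrices, and the rows of $\tilde U$ and $\tilde V$ have norm at most $\omega$. As $I_j\times J_i\subseteq\cD$, we have $A:=\tilde U^\top L\tilde V=\Sigma+E$ with $\|E\|\le\omega^2\Delta\le\sigma/2$. The matrix $A$ is invertible and $\rank L\le r$, so $L=L\tilde VA^{-1}\tilde U^\top L$. Therefore
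\[
L_{ij}=(U_i\Sigma+u^\top)\,A^{-1}(\Sigma V_j^\top+v),\qquad \|u\|_2\le\omega x_i,\quad\|v\|_2\le\omega y_j,
\]
where $x_i$ and $y_j$ are the L1 norms of row $i$ and column $j$ of $Z_\cD$. We have $\|A^{-1}\|\le2/\sigma$, $\|A^{-1}\Sigma\|\le2$, $\|\Sigma A^{-1}\|\le2$ and $\Sigma A^{-1}\Sigma-\Sigma=-\Sigma A^{-1}E$. Hence
\[
|Z_{ij}|\le2\nu\omega^2\Delta+2\sqrt\nu\,\omega(x_i+y_j)+\frac{2\omega^2}{\sigma}x_iy_j .
\]
Summing over all $(i,j)$, with $\sum x_i=\sum y_j=\Delta$ and $mn\le N^2/4$, gives $\|Z\|_1\le(1+N\nu/c^2)^2\Delta$. This proves~\eqref{eq:chi}.

In~\eqref{eq:slopes}, both slopes on $\cD$ are at least $p-t-\lambda\ge p-5\lambda/4$. Moreover, $\gamma_0\ge\lambda-2t\ge\lambda/2$ and $-\gamma_0-2\eta\ge\gamma_0-2\lambda$. With~\eqref{eq:chi}, we conclude that
\[
\Phi_\lambda(Z)\ge\Big(p-\frac{5\lambda}4-2\lambda\chi\Big)\Delta+\frac\lambda2\big(\|Z\|_1-\Delta\big)\ge\frac\lambda2\|Z\|_1.\qedhere
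\]
\end{proof}

If $\sigma$ is of order $N$ and $c$ is constant, then $\chi$ is bounded independently of $N$. The clipped fraction can be close to one. For example, let $M=ww^\top$, where $w_i=1$ for $2\%$ of the indices and $w_i=1/2$ for the others. Clipping at $1/3$ removes more than $96\%$ of the entries and leaves a core of constant strength.

\section{Efficient recovery for sparse data}\label{sec:algo}

In this section, $\cC=\emptyset$, $\lambda\le1$ is in the window, and $\gamma=\min(\gamma_0,\gamma_1)$. The outliers may be unbounded. We compute the product $M$. Splitting it into nonnegative factors is an exact NMF problem on clean data, which can be solved in polynomial time if $r$ is fixed or $M$ is separable~\cite{AGKM}.

\subsection{A convex program}

\begin{theorem}\label{th:convex}
Let $\tau=C_1\sqrt d$, and assume that $\gamma^2\ge C_0\big(\bar p\nu\log N+d\|UV^\top\|_\infty^2\big)$. Then w.h.p., for every admissible $X$, the matrix $M$ is the unique solution of
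\begin{equation}\label{eq:convex}
\min_{L\ge0}\ \ell_\lambda(L)+\tau\|L\|_* .
\end{equation}
\end{theorem}

\begin{proof}
The subgradient inequality for the nuclear norm gives $\|M+Z\|_*-\|M\|_*\ge\langle UV^\top,Z\rangle+\|Z_\perp\|_*$. We also have $\Phi_\lambda(Z)\ge\gamma\|Z\|_1$ for all $Z$. By Lemma~\ref{lem:master}, the objective at $M+Z$ exceeds its value at $M$ by at least $(\gamma-\varepsilon-\tau\|UV^\top\|_\infty)\|Z\|_1\ge\gamma\|Z\|_1/2$.
\end{proof}

The assumption is weaker than~\eqref{eq:size}, because $\|UV^\top\|_\infty\le\nu$ and $R_\lambda\ge\sigma$. Thus, under~\eqref{eq:size}, the optimal product of wL1-NMF is the solution of a semidefinite program.

\subsection{An algorithm that scales with $\nnz(X)$}

Program~\eqref{eq:convex} has $mn$ variables. To go faster, we sample the zeros instead of weighting them. We then find a rough solution by the Frank--Wolfe method on a nuclear norm ball~\cite{JS}. Finally, we refine its factors by the exponentiated gradient method~\cite{KW}, restarted with smaller and smaller radii. Restarted mirror descent is used for convex recovery problems in~\cite{DW}.

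Algorithm~\ref{alg} is given two numbers, $q\in[\bar p+\lambda,2]$ and $K\ge Nq/(\sigma\gamma)$. The condition number $K$ can be taken bounded when $\sigma$ is of order $N$ and $\gamma$ is of order $q$. The function $f$, the box $\cX$ and the phases are defined in the proof. We have not optimized the exponents, and the algorithm is meant as a complexity result.

\begin{algorithm}
\caption{Recovery of $M$ from sparse data}\label{alg}
\begin{algorithmic}[1]
\Statex INPUT: $X$, $r$, $\lambda$, $q$, $K$, accuracy $\zeta\in(0,1)$
\Statex OUTPUT: $A\in\R^{m\times r}$ and $B\in\R^{n\times r}$
\State $\Omega\gets\supp X\ \cup$ (each position independently with probability $\lambda$)
\State $L\gets$ Frank--Wolfe iterate for $f$ on $\{\|L\|_*\le KN\}$
\State $\hat U\gets$ the $r$ leading left singular vectors of $L$
\State $(A,B)\gets$ projection of $(\sqrt N\hat U,\ L^\top\hat U/\sqrt N)$ onto $\cX$; \quad $\delta\gets K^{-16}$
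\Repeat
\State $(A,B)\gets$ best iterate of a phase of radius $\delta$ around $(A,B)$; \quad $\delta\gets\delta/2$
\Until{$\delta N^2\le\zeta$}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:fast}
There is a universal constant $C_2$ with the following property. Assume that the losses are uniform and that $qN\ge K^{C_2}\log N$. Then w.h.p.\ Algorithm~\ref{alg} returns real matrices with $\|AB^\top-M\|_1\le\zeta$, using at most
\[
\nnz(X)\,K^{C_2}\log N\,\log(N/\zeta)
\]
arithmetic operations. The SVD of a $k\times k$ matrix is counted as $O(k^3)$ operations.
\end{theorem}

\begin{proof}
Since $\|M\|_\infty=1$, we have $2\le N/\sigma\le K$, $\nu\le K^2/N$, $r\le K^2$ and $\|M\|_*\le KN$. Also, $\gamma\ge2q/K$. Let $h=K^{-48}$, and define
\[
F(L)=\frac1{qN^2}\sum_{(i,j)\in\Omega}|X_{ij}-L_{ij}| .
\]

\textbf{The sampled loss.} Conditionally on $X$, the mean of $qN^2F$ is $\ell_\lambda$. Apply Lemma~\ref{lem:dev} to the sampled zeros, with $\varphi_{ij}(x)=|M_{ij}+x|-M_{ij}$, and combine it with Lemma~\ref{lem:master}. For $C_2$ large, w.h.p.\ every real $Z$ satisfies
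\begin{equation}\label{eq:P1}
F(M+Z)-F(M)\ge\frac{\|Z\|_1}{KN^2}-\frac{h\|Z_\perp\|_*}{N}.
\end{equation}
The set $\Omega$ is contained in the set of non-erased or sampled positions, which is a Bernoulli set of density at most $q$. So w.h.p.\ each line of $\Omega$ has at most $2qN$ elements, and hence $|\Omega|\le qN^2$. By the last assertion of Lemma~\ref{lem:dev}, we may also assume that
\begin{equation}\label{eq:P2}
\frac1{qN^2}\sum_{(i,j)\in\Omega}|u_iv_j|\le\frac{\|u\|_1\|v\|_1}{N^2}+\frac{h\|u\|_2\|v\|_2}{N}\qquad\text{for all }u,v .
\end{equation}

\textbf{The rough solution.} Let $\xi=K^{-47}$. Let $F_\xi$ be $F$ with $|x|$ replaced by $\sqrt{x^2+\xi^2}$, so that $0\le F_\xi-F\le\xi$. Define the convex function
\[
f(L)=F_\xi(L)+\frac{\|L\|_F^2}{2KN^2}.
\]
Let $\|L\|_*\le KN$ and $Z=L-M$. We have $Z_\perp=L_\perp$ and $\langle M,Z\rangle\ge-\|Z\|_1$, so~\eqref{eq:P1} gives
\begin{equation}\label{eq:quad}
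f(L)-f(M)\ge\frac{\|Z\|_F^2}{2KN^2}-2\xi .
\end{equation}

Consider a direction $D$ with $\|D\|_*\le2KN$, and let $\Lambda=K/\xi$. In each singular vector of $D$, delete the entries of absolute value above $\Lambda/\sqrt N$. The deleted part has L1 norm at most $\sqrt N/\Lambda$. This splits $D$ as $D'+D''$ with $\|D'\|_\infty\le2K\Lambda^2$. By~\eqref{eq:P2}, $\|D''_\Omega\|_1/(qN^2)\le4K(1/\Lambda+h)\le8\xi$. The smoothed absolute value has second derivative at most $1/\xi$, which we use for $D'$, and it is 1-Lipschitz, which we use for $D''$. For $\alpha\ge0$, we obtain
\[
f(L+\alpha D)\le f(L)+\alpha\langle\nabla f(L),D\rangle+16\alpha\xi+\Gamma\alpha^2,\qquad\Gamma=4K^6/\xi^5 .
\]

Start from $L=0$ and iterate $L\gets(1-\alpha)L-\alpha KNuv^\top$, where $\alpha=\xi/\Gamma$ and $u,v$ are unit vectors with $u^\top\nabla f(L)v\ge\|\nabla f(L)\|-\xi/(KN)$. Since $\|\nabla f(L)\|\le3/N$, the randomly started power method finds such vectors in $O((K/\xi)\log N)$ steps, with a failure probability below any fixed power of $1/N$~\cite{KuW}. By convexity, one iteration changes the gap $\Delta=f(L)-f(M)$ to at most $(1-\alpha)\Delta+18\alpha\xi$. Initially $\Delta\le1$. After $\lceil\alpha^{-1}\log(1/\xi)\rceil$ iterations, $\Delta\le19\xi$. By~\eqref{eq:quad}, we then have $\|L-M\|_F^2\le42K\xi N^2$, so
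\begin{equation}\label{eq:rough}
\|L-M\|_F\le K^{-20}N .
\end{equation}

\textbf{Three inequalities for the factors.} For $x=(A,B)$, let $|x|=(\|A\|_1+\|B\|_1)/N$, $\phi(x)=F(AB^\top)$ and $Z=AB^\top-M$. Let $\cX$ be the set of pairs with entries in $[-2K,2K]$. For $x\in\cX$, Lemma~\ref{lem:rank} applies with $R=5K^4N$ and gives $\|Z_\perp\|_*\le20K^7\|Z\|_1/N$. By~\eqref{eq:P1},
\begin{equation}\label{eq:a}
\phi(x)-F(M)\ge\frac{\|Z\|_1}{2KN^2}.
\end{equation}

Next, let $Q(x)=U^\top A/\sqrt N$, which satisfies $\|Q(x)-Q(x')\|\le K|x-x'|$. If the singular values of $Q=Q(x)$ lie in $[1/2,2]$, then
\[
x^\circ=(A^\circ,B^\circ)=\big(\sqrt NUQ,\ M^\top UQ^{-\top}/\sqrt N\big)
\]
is an exact factorization of $M$ that belongs to $\cX$. With $E=U^\top ZV$, we have
\begin{equation}\label{eq:id}
B-B^\circ=Z^\top UQ^{-\top}/\sqrt N,\qquad (A-A^\circ)\,Q^{-1}(\Sigma+E)=\sqrt N\,(ZV-UE).
\end{equation}
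The second identity follows from $A-A^\circ=(I-UU^\top)A$ and $\sqrt NB^\top V=Q^{-1}(\Sigma+E)$. If $\|Z\|_1\le N^2/K^9$, then $\|E\|\le\nu\|Z\|_1\le\sigma/2$. Row $j$ of $B-B^\circ$ then has Euclidean norm at most $2K\|Z_{:,j}\|_1/N$. Row $i$ of $A-A^\circ$ has Euclidean norm at most $(4K^2/N)(\|Z_{i,:}\|_1+K^2\|Z\|_1/N)$. Summing, and using $\sqrt r\le K$, we get
\begin{equation}\label{eq:b}
|x-x^\circ|\le K^9\|Z\|_1/N^2 .
\end{equation}

Finally, let $G=\operatorname{sign}(AB^\top-X)_\Omega/(qN^2)$ and $g(x)=(GB,G^\top A)$. For $x\in\cX$, we have $\|g(x)\|_\infty\le4K/N$. Let $y=x+(D_1,D_2)\in\cX$. Since $G$ is a subgradient of $F$ at $AB^\top$, we have $\phi(y)\ge\phi(x)+\langle g(x),y-x\rangle+\langle G,D_1D_2^\top\rangle$. We apply~\eqref{eq:P2} to the Euclidean row norms of $D_1$ and $D_2$, which are at most $4K^2$. This gives
\begin{equation}\label{eq:c}
\phi(x)-\phi(y)\le\langle g(x),x-y\rangle+|x-y|^2+4K^2h|x-y| .
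\end{equation}

\textbf{The phases.} We maintain the following invariant, for $\delta\le K^{-16}$. The current pair $x\in\cX$ is within $\delta$ of an exact factorization $y\in\cX$ of $M$, and the singular values of $Q(x)$ lie in $[1/2+2K\delta,\,2-2K\delta]$.

Let us check it at the start. Let $x=(\sqrt N\hat U,L^\top\hat U/\sqrt N)$. Its product is a best rank-$r$ approximation of $L$, so~\eqref{eq:rough} gives $\|Z\|_F\le2K^{-20}N$. Therefore
\[
\|(I-UU^\top)\hat U\|_F=\|(I-\hat U\hat U^\top)U\|_F\le\|Z\|_F/\sigma\le2K^{-19}.
\]
The singular values of $Q(x)=U^\top\hat U$ thus lie in $[3/4,1]$, and $\|A-A^\circ\|_F\le2K^{-19}\sqrt N$. By~\eqref{eq:id}, $\|B-B^\circ\|_F\le4K^{-20}\sqrt N$. Hence $|x-x^\circ|\le K^{-16}$. Projecting $x$ onto $\cX$ moves it by at most $K^{-16}$ and does not increase its distance to $x^\circ$. The invariant follows.

A phase makes $T=\lceil K^{35}\log(2Nr)\rceil$ steps of exponential weights on the $2Nr$ vertices of the ball $\{w:|w-x|\le\delta\}$. At step $k$, let $w_k$ be the weighted mean of the vertices, and let $x_k$ be its projection onto $\cX$. The loss vector $\tilde g_k$ is $g(x_k)$, with each coordinate $l$ such that $g(x_k)_l(w_k-x_k)_l<0$ set to zero. This device is in the spirit of~\cite{CO}. Coordinate by coordinate, it ensures that $\langle g(x_k),x_k-y\rangle\le\langle\tilde g_k,w_k-y\rangle$. With $n_0$ experts and losses in $[-c,c]$, exponential weights has regret at most $c\sqrt{2T\log n_0}$~\cite[Theorem 2.2]{CBL}. Here $c=4K\delta$, once the vertices are centered at $x$. Since $|x_k-y|\le2\delta$, averaging~\eqref{eq:c} over $k$ gives
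\[
\min_k\phi(x_k)-F(M)\le4K\delta\sqrt{\frac{2\log(2Nr)}T}+4\delta^2+8K^2h\delta\le\frac{\delta}{4K^{10}} .
\]
By~\eqref{eq:a}, the best iterate satisfies $\|Z\|_1\le\delta N^2/(2K^9)$. Its matrix $Q$ has moved by at most $K\delta$. By~\eqref{eq:b}, it is within $\delta/2$ of an exact factorization in $\cX$. The invariant thus holds for $\delta/2$, and the output satisfies $\|Z\|_1\le\zeta$.

\textbf{Computational cost.} The Frank--Wolfe iterate has rank $K^{O(1)}$ and is stored in factored form. Each power step, and the final SVD, costs $K^{O(1)}(|\Omega|+N)$ operations. There are $O(\log(N/\zeta))$ phases, each of $T$ steps of cost $O(r(|\Omega|+N))$. The total is $qN^2K^{O(1)}\log N\log(N/\zeta)$. Finally, $\nnz(X)$ is at least the number of clean or hot positions in $\supp M$. This number has mean $(p+\theta)\nnz(M)\ge\gamma\sigma^2\ge qN^2/K^2$, so w.h.p.\ $qN^2\le2K^2\nnz(X)$.
\end{proof}

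\section{Conclusion}

We studied wL1-NMF on a low-rank nonnegative matrix with randomly placed false zeros and outliers. Under an explicit sample-size condition, it recovers the matrix exactly for $\lambda$ in the window~\eqref{eq:window}, and this window cannot be enlarged in general. For sparse matrices with uniform losses and few wild outliers, the density of the data provides a valid $\lambda$. Recovery survives heavy clipping when a well-conditioned core remains. Without clipping, the optimal product is the solution of a convex program. For well-conditioned matrices and uniform losses, it can be computed in time nearly linear in $\nnz(X)$.

Our results on wL1-NMF assume that the rank is known and that the labels are independent. They concern global minimizers and the two methods of Section~\ref{sec:algo}. Whether sCD itself reaches $M$ under similar assumptions remains open.

\begin{thebibliography}{99}\small
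\bibitem{AGKM} S.~Arora, R.~Ge, R.~Kannan, A.~Moitra. Computing a nonnegative matrix factorization -- provably. STOC, 2012.
\bibitem{BvH} A.~Bandeira, R.~van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. Ann. Probab. 44, 2016.
\bibitem{CLMW} E.~Cand\`es, X.~Li, Y.~Ma, J.~Wright. Robust principal component analysis? J. ACM 58, 2011.
\bibitem{CT} E.~Cand\`es, T.~Tao. The power of convex relaxation: near-optimal matrix completion. IEEE Trans. Inform. Theory 56, 2010.
\bibitem{CBL} N.~Cesa-Bianchi, G.~Lugosi. Prediction, Learning, and Games. Cambridge University Press, 2006.
\bibitem{CJSC} Y.~Chen, A.~Jalali, S.~Sanghavi, C.~Caramanis. Low-rank matrix recovery from errors and erasures. IEEE Trans. Inform. Theory 59, 2013.
\bibitem{CSX} Y.~Chen, S.~Sanghavi, H.~Xu. Improved graph clustering. IEEE Trans. Inform. Theory 60, 2014.
\bibitem{CO} A.~Cutkosky, F.~Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.
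\bibitem{DW} L.~Ding, A.~L.~Wang. Sharpness and well-conditioning of nonsmooth convex formulations in statistical signal recovery. Preprint, 2023.
\bibitem{EvdG} A.~Elsener, S.~van de Geer. Robust low-rank matrix estimation. Ann. Statist. 46, 2018.
\bibitem{FS} S.~Fattahi, S.~Sojoudi. Exact guarantees on the absence of spurious local minima for non-negative rank-1 robust principal component analysis. J. Mach. Learn. Res. 21, 2020.
\bibitem{GLM} P.~Gong, L.~Lai, J.~Ma. Certifying optimality in nonconvex robust PCA. arXiv:2601.21333, 2026.
\bibitem{Hariri} E.~Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.
\bibitem{HND} C.-J.~Hsieh, N.~Natarajan, I.~Dhillon. PU learning for matrix completion. ICML, 2015.
\bibitem{JS} M.~Jaggi, M.~Sulovsk\'y. A simple algorithm for nuclear norm regularized problems. ICML, 2010.
\bibitem{KW} J.~Kivinen, M.~Warmuth. Exponentiated gradient versus gradient descent for linear predictors. Inform. and Comput. 132, 1997.
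\bibitem{KuW} J.~Kuczy\'nski, H.~Wo\'zniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. SIAM J. Matrix Anal. Appl. 13, 1992.
\bibitem{LT} M.~Ledoux, M.~Talagrand. Probability in Banach Spaces. Springer, 1991.
\bibitem{LZSV} X.~Li, Z.~Zhu, A.~M.-C.~So, R.~Vidal. Nonconvex robust low-rank matrix recovery. SIAM J. Optim. 30, 2020.
\bibitem{ALRA} G.~Linderman et al. Zero-preserving imputation of single-cell RNA-seq data. Nat. Commun. 13, 2022.
\bibitem{MN} D.~Molitor, D.~Needell. Matrix completion for structured observations. arXiv:1801.09657, 2018.
\bibitem{Saul} L.~Saul, N.~Huang, D.~Bollweg, J.~Soules, D.~Halikias. Subzero matrix completion for sparse data analysis: large-scale learning of latent low-rank structure. arXiv:2608.21607, 2026.
\bibitem{SDVG} G.~Seraghiti, K.~Dubrulle, A.~Vandaele, N.~Gillis. Nonnegative matrix factorization in the component-wise L1 norm for sparse data. arXiv:2603.29715, 2026.
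\bibitem{Yan} H.~Yan, Y.~Cao, Y.~Tong, Q.~Zhang, C.~Lu, X.~Hu, B.~Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.
\end{thebibliography}

\end{document}
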